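\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}

\def\P{{\bf P}}
\def\E{{\bf E}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\sign}{sign}

\title{Arrow's Impossibility by Counting Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transitive constitution on $k$ alternatives has at most $k!$ different outcomes. We show that for strict preferences this count is enough to force a dictator. Assume Independence of Irrelevant Alternatives (IIA), $k\ge3$, and that no social comparison is constant, but assume neither Transitivity nor Unanimity. Then either a single voter determines the outcome, or there are at least $(3/2-1/k)\,k!$ outcomes, and this bound is sharp. Assuming IIA alone, we prove that there are at least as many outcomes as acyclic orientations of the graph of non-constant pairs, and we characterize equality. This extends Mossel's characterization of transitive constitutions. We also estimate the number of outcomes of every IIA constitution in terms of pivotal voters and influences. When each of the $n$ voters is pivotal for every pair, the logarithm of the least possible number of outcomes is $nk\max(\log k-n,0)+O(k\log k\log\log k)$, uniformly in $n$, with logarithms in base $2$.
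\end{abstract}

\section{Introduction}
Arrow's theorem~\cite{Arrow} restricts the relations that a society may adopt, and concludes that one voter holds all the power. Let $A$ be a set of $k\ge3$ alternatives. A {\em profile} $\sigma$ lists a ranking of $A$, without ties, for each of $n$ voters. A {\em constitution} $F$ maps each profile to an {\em outcome} $F(\sigma)$, which declares a strict winner in every pair of alternatives. Thus an outcome is a tournament on $A$. We use the following properties.

\begin{itemize}
\item {\em Transitivity.} Every outcome is a ranking.
\item {\em Independence of Irrelevant Alternatives (IIA).} The winner of a pair is a function of the $n$ votes on that pair. A voter is {\em pivotal} for the pair if this function depends on her vote.
\item {\em Unanimity.} When all voters agree on a pair, the outcome agrees with them.
\item {\em Weak Non-Imposition (WNI).} Each member of each pair wins that pair at some profile.
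\item {\em Signed Dictatorship.} $F$ is a signed dictatorship on a set $H$ of pairs if there is one voter such that each pair in $H$ is either always decided as she votes, or always decided in the opposite way. The choice may vary from pair to pair. If $H$ is not mentioned, it is the set of all pairs.
\end{itemize}
A signed dictatorship that satisfies Unanimity is a dictatorship in the usual sense.

Following Wilson~\cite{Wilson}, Mossel~\cite{Mossel09} removed Unanimity from Arrow's theorem. He showed that Transitivity, IIA and WNI force society to copy or to reverse the ranking of a fixed voter. Without WNI, the alternatives split into tiers that appear in a fixed order. Each tier with at least three alternatives copies or reverses one voter, and a tier with two alternatives is decided by any non-constant rule.

Under Unanimity all $k!$ rankings are outcomes. Once Unanimity is gone, no particular tournament is guaranteed to occur, and we may ask: {\em how few outcomes can an IIA constitution have, and which constitutions have the fewest?} Write $N(F)$ for the number of distinct outcomes of $F$.

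\begin{Theorem}\label{thm:gap}
Let $F$ satisfy IIA and WNI on $k\ge3$ alternatives. Either $F$ is a signed dictatorship, in which case $N(F)=k!$, or
\[
N(F)\ \ge\ \Big(\frac32-\frac1k\Big)\,k!.
\]
For all $k\ge3$ and $n\ge2$ the last bound is attained by a constitution that satisfies IIA and Unanimity.
\end{Theorem}

So in Arrow's theorem the family of rankings can be replaced, as the set of permitted outcomes, by {\em any} family of fewer than $(3/2-1/k)\,k!$ tournaments.

We next remove WNI. Let $G_F$ be the graph on $A$ whose edges are the pairs on which the outcome is not constant. Let $\alpha(H)$ be the number of acyclic orientations of a graph $H$. The {\em blocks} of a graph are its bridges and its maximal $2$-connected subgraphs.

\begin{Theorem}\label{thm:char}
If $F$ satisfies IIA then $N(F)\ge\alpha(G_F)$. Equality holds if and only if $F$ is a signed dictatorship on each block of $G_F$ with at least three vertices. Different blocks may have different dictators, and the rules on the bridges are arbitrary non-constant functions.
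\end{Theorem}

A transitive constitution has $N(F)\le\alpha(G_F)$, so it is a case of equality. We recover the tiers of~\cite{Mossel09} in this way at the end of Section~\ref{sec:char}.

Our third result estimates $N(F)$ for all IIA constitutions. Let $d_i(a)$ be the number of pairs containing $a$ for which voter $i$ is pivotal. The {\em influence} $\Inf_i(ab)$ is the probability that changing the vote of $i$ on $ab$ changes the winner, when the other votes on $ab$ are independent and uniform. Put $I_i(a)=\sum_{b\ne a}\Inf_i(ab)$.

\begin{Theorem}\label{thm:product}
If $F$ satisfies IIA then
\[
\prod_{i=1}^n\prod_{a\in A}\frac{1+I_i(a)}{700\,n^2}\ \le\ N(F)\ \le\ \prod_{i=1}^n\prod_{a\in A}\big(1+d_i(a)\big).
\]
\end{Theorem}

A pivotal voter has influence at least $2^{1-n}$, so the two bounds differ by a factor of $2^{O(n^2k)}$. Call an IIA constitution {\em inclusive} if every voter is pivotal for every pair. For fixed $n$, an inclusive constitution therefore has as many outcomes as there are profiles, namely $(k!)^n$, up to a factor exponential in $k$.

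The picture changes when $n$ grows. Let $m(n,k)$ be the least value of $N(F)$ over inclusive constitutions. All logarithms are in base $2$.

\begin{Theorem}\label{thm:inclusive}
Let $k\ge3$ and $n\ge1$.
\begin{enumerate}
\item[(i)] $\displaystyle\Big(\frac{k2^{-n}}{700\,n^2}\Big)^{nk}\le m(n,k)\le\big(9\max(n,k2^{-n})\big)^{nk}$.
\item[(ii)] If $n\ge2\log k$ then $k!\le m(n,k)\le k^{10k}$.
\item[(iii)] If $n\ge k-1$ then $m(n,k)$ is at least the number of forests on $k$ labeled vertices. If $n\ge k^22^k$ then it equals this number.
\end{enumerate}
In particular, uniformly in $n$,
\[
\log m(n,k)=nk\max(\log k-n,\,0)+O(k\log k\log\log k).
\]
\end{Theorem}

Thus $\log m(n,k)$ rises to $(\frac14+o(1))k\log^2k$ at about $\frac12\log k$ voters, and has fallen back to order $k\log k$ by $2\log k$ voters.

The results relate to earlier work as follows.

\begin{itemize}
\item Terao~\cite{Terao} extended Arrow's theorem, with Unanimity, to chambers of hyperplane arrangements. For graphic arrangements his decomposition is the decomposition into blocks seen in Theorem~\ref{thm:char}. Filmus~\cite{Filmus} extended the three-alternative case of~\cite{Mossel09} to general predicates, without Unanimity. In both papers the outcome must satisfy the same constraint as the ballots. Here only the number of outcomes is constrained.

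\item The quantitative Arrow theorems of Mossel~\cite{Mossel12} and Keller~\cite{Keller} count the {\em profiles} that lead to a paradox, for constitutions far from the transitive ones. Theorem~\ref{thm:gap} counts distinct {\em outcomes}, and needs no assumption on distance.

\item With enough voters, majority produces every tournament~\cite{McGarvey}, as do neutral monotone rules in which each voter has sufficiently small power~\cite{Kalai}. Theorem~\ref{thm:inclusive} shows how far this can fail when every voter is merely required to be pivotal.

\item Two special cases of Theorem~\ref{thm:product} are essentially known. For one voter it estimates the number of acyclic orientations by a product of degrees; see~\cite{KS} and the references there. If $n$ is fixed and all pairs use the same function, which depends on all the votes, then $N(F)=k^{(n+o(1))k}$ follows from Sauermann's theorem~\cite{Sauermann}, whose upper bound uses the method of Alon and Scheinerman~\cite{AS}. Theorem~\ref{thm:product} allows a different function on each pair and is explicit in $n$. Both features are needed for Theorem~\ref{thm:inclusive}.
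\end{itemize}

\section{A Counting Proof of Arrow's Theorem}
We first prove the bound $k!$ by inserting the alternatives one at a time. We then repeat the insertion while a pivotal voter keeps one pair adjacent. Summing over the pairs at one alternative gives Theorem~\ref{thm:gap}. From now on all constitutions satisfy IIA.

\subsection{Preliminaries}
As in~\cite{Mossel09}, $x^{a>b}\in\{-1,1\}^n$ records the votes on $a,b$, with $1$ meaning a vote for $a$. The winner is encoded in the same way by $f^{a>b}(x^{a>b})$. When a pair $e$ has been given a direction we write $x^e$ and $f^e$. Let $P^e$ be the set of pivotal voters for $e$. It is non-empty exactly when $e\in G_F$. A {\em witness} for $i\in P^e$ is a choice of votes $(z_j)_{j\ne i}$ on $e$ at which changing the vote of $i$ changes the winner.

For a set $H$ of pairs, a {\em pattern} on $H$ is the restriction of an outcome to $H$, and $N(H)$ is the number of patterns. We sometimes view patterns as vectors over the field with two elements. If a set of vectors has $r$ linearly independent differences, then its affine span has dimension at least $r$, so the set has at least $r+1$ elements.

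\begin{Proposition}\label{prop:factorial}
If $F$ satisfies WNI, then there are at least $m!$ patterns on the pairs inside any set of $m$ alternatives.
\end{Proposition}

\begin{proof}
Fix a profile on a set $B$, an alternative $c\notin B$ and some $d\in B$. Choose $j\in P^{cd}$ and a witness. Insert $c$ next to $d$ in every ranking, on the side given by the witness for voters other than $j$. The two choices for voter $j$ give patterns that differ exactly on $cd$. As $d$ varies we get $|B|$ independent differences. Each pattern on $B$ therefore has at least $|B|+1$ extensions to $B\cup\{c\}$, and induction completes the proof.
\end{proof}

\subsection{Different Pivots Produce More Outcomes}
Fix a pair $ab$, a voter $i\in P^{ab}$ and a witness. Call a profile {\em critical} if voter $i$ ranks $a$ and $b$ consecutively and the other voters follow the witness on $ab$. Swapping $a$ and $b$ in the ranking of $i$ then changes the outcome on $ab$ and on no other pair. Hence, for any set $H$ of pairs not containing $ab$,
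\begin{equation}\label{eq:double}
N(H\cup\{ab\})\ \ge\ N(H)+\#\{\mbox{patterns on $H$ of critical profiles}\}.
\end{equation}

\begin{Lemma}\label{lem:critical}
Assume WNI. Let $H$ omit $ab$ and contain all pairs inside $A\setminus\{a\}$. Let $T\subseteq A\setminus\{a,b\}$ be such that, for every $c\in T$, the pair $ac$ lies in $H$ and has a pivotal voter other than $i$. Then critical profiles produce at least $(1+|T|/2)(k-1)!$ patterns on $H$.
\end{Lemma}

\begin{proof}
Fix a critical profile on a set $B\supseteq\{a,b\}$ of size $m$, and let $c\notin B$. Consider its critical extensions to $B\cup\{c\}$ and their patterns on the pairs $cd$, $d\in B$. Write $\delta_d$ for the unit vector of the pair $cd$.

If $d\notin\{a,b\}$, the two extensions used in Proposition~\ref{prop:factorial} are critical, so $\delta_d$ is a difference of patterns.

If $d\in\{a,b\}$, let voter $i$ put $c$ directly above or directly below the consecutive pair $a,b$, and let every other voter put $c$ next to $d$. These extensions are critical and realize every vector of votes on $cd$. A change of side by a voter $j\ne i$ affects only the votes on $cd$, while a change by $i$ affects only those on $ca$ and $cb$. Using a pivotal voter for $cb$, we find that $\delta_b$ or $\delta_a+\delta_b$ is a difference. If $c\in T$, a pivotal voter $j\ne i$ for $ca$ shows that $\delta_a$ is a difference too.

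Consequently there are always at least $m$ patterns on the pairs $cd$ with $d\in B\setminus\{a\}$. If $c\in T$ there are at least $m+1$ patterns on the pairs $cd$ with $d\in B$. In each case all the pairs used belong to $H$.

Start from $\{a,b\}$, insert the $g=|T|$ members of $T$, and then insert the rest. The number of patterns obtained is at least
\[
\prod_{m=2}^{g+1}(m+1)\prod_{m=g+2}^{k-1}m=\frac{g+2}{2}\,(k-1)!.\qedhere
\]
\end{proof}

\subsection{The Sharp Bound}
\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The outcomes of a signed dictatorship are in bijection with the rankings of the dictator, so there are $k!$ of them.

Suppose $F$ is not a signed dictatorship. Then there are two pairs with a common alternative $a$ from which we can select two different pivotal voters. Indeed, otherwise any two intersecting pairs have the same unique pivotal voter, and hence so do all pairs. List the other alternatives as $b_1,\ldots,b_{k-1}$ and choose $i_t\in P^{ab_t}$, not all equal.

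Let $H_t$ consist of the pairs inside $A\setminus\{a\}$ together with $ab_1,\ldots,ab_t$, and let $T_t=\{b_s:s<t,\ i_s\ne i_t\}$. Apply~(\ref{eq:double}) and Lemma~\ref{lem:critical} to the pair $ab_t$ and the voter $i_t$. This gives
\[
N(H_t)\ge N(H_{t-1})+(1+|T_t|/2)(k-1)!.
\]
Proposition~\ref{prop:factorial} gives $N(H_0)\ge(k-1)!$. The sum $\sum_t|T_t|$ counts the pairs of unequal terms in a non-constant sequence of length $k-1$, so it is at least $k-2$. Therefore
\[
N(F)\ge k!+\frac{k-2}{2}(k-1)!=\Big(\frac32-\frac1k\Big)k!.
\]

For equality, let voter $1$ decide all pairs except $ab$, and let $a$ beat $b$ exactly when voters $1$ and $2$ both prefer $a$. Unanimity holds, so all rankings occur. The other outcomes arise by reversing $ab$ in a ranking where $a$ is above $b$ and not adjacent to it. They are distinct and intransitive, and there are $k!/2-(k-1)!$ of them.
\end{proof}

\section{The Characterization Theorem}\label{sec:char}
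For a general graph $G_F$ we replace insertion by the deletion--contraction identity $\alpha(H)=\alpha(H-e)+\alpha(H/e)$ for a simple graph $H$, where parallel edges of $H/e$ may be merged~\cite{Stanley}. Two lemmas are needed. The first shows that the excess of $N$ over $\alpha$ is monotone.

\begin{Lemma}\label{lem:monotone}
If $H'\subseteq H\subseteq G_F$ then $N(H)-\alpha(H)\ge N(H')-\alpha(H')\ge0$.
\end{Lemma}

\begin{proof}
Direct all pairs arbitrarily. Describe voter $j$ by scores $u_j\in\mathbb R^A$, and put $u_j(e)=u_j(a)-u_j(b)$ for $e=(a,b)$. Let $S$ be a forest on $A$, and let $s$ prescribe a sign $s_j(e)\in\{-1,0,1\}$ for each voter $j$ and each $e\in S$. Let $U(S,s)$ be the set of $u=(u_1,\ldots,u_n)$ having these signs. It is non-empty because $S$ is a forest. It is also closed under {\em shifts}, that is, adding a constant to one voter's scores on one component of $S$.

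Write $H/S$ for the multigraph obtained from $H$ by identifying the vertices in each component of $S$. Consider only sets $H\subseteq G_F$ for which $H/S$ is simple. Let $N(H;S,s)$ count the patterns on $H$ produced by those $u\in U(S,s)$ that have no ties on $H$. We prove that
\[
N(H;S,s)-\alpha(H/S)
\]
is non-negative and does not increase when an edge is deleted from $H$. The lemma is the case $S=\emptyset$.

We use induction on $|H|$, for all $S$ and $s$ at once. For $H=\emptyset$ both terms equal $1$. Otherwise take any $e\in H$, a voter $i\in P^e$ and a witness $z$. Since $e$ is not a loop of $H/S$, the set $S^*=S\cup\{e\}$ is a forest. Also, small shifts remove ties on $e$, so every pattern counted by $N(H-e;S,s)$ extends to one counted by $N(H;S,s)$.

Extend $s$ to $s^*$ by $s^*_i(e)=0$ and $s^*_j(e)=z_j$ for $j\ne i$. No edge of $H/S$ is parallel to $e$, so $(H-e)/S^*$ has no loops. Let $H^*\subseteq H-e$ contain one edge from each of its parallel classes.

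Take a pattern counted by $N(H^*;S^*,s^*)$ and scores producing it. After small shifts on the components of $S^*$ we may assume that there are no ties on $H-e$. Now shift the scores of voter $i$, slightly up or slightly down, on the component of $S$ that contains one end of $e$. We obtain two members of $U(S,s)$ whose patterns agree on $H-e$, differ on $e$, and extend the given pattern on $H^*$. It follows that
\[
N(H;S,s)-N(H-e;S,s)\ \ge\ N(H^*;S^*,s^*).
\]
By induction the right side is at least $\alpha(H^*/S^*)=\alpha(H/S)-\alpha((H-e)/S)$. This proves monotonicity, and non-negativity follows from the induction hypothesis for $H-e$.
\end{proof}

\begin{Lemma}\label{lem:cycle}
If $C\subseteq G_F$ is a cycle of length $\ell\ge3$ and $N(C)\le2^\ell-2$, then $F$ is a signed dictatorship on $C$.
\end{Lemma}

\begin{proof}
Direct the edges around the cycle and call their functions $f_1,\ldots,f_\ell$. Vote vectors $x^1,\ldots,x^\ell$ come from a profile exactly when no voter has the same entry in all of them.

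Let $y\in\{-1,1\}^\ell$ be a missing pattern, and let $s\ne t$. If $x^s=x$ and $x^t=-x$, the remaining vectors are unconstrained. Their functions are non-constant, so they can be made to agree with $y$. Thus
\begin{equation}\label{eq:missing}
f_s(x)=y_s\quad\Longrightarrow\quad f_t(-x)=-y_t.
\end{equation}
Since $f_s$ takes the value $y_s$, two missing patterns that agree in one coordinate agree in all. So the missing patterns are $y$ and $-y$.

Put $g_s=y_sf_s$. Applying~(\ref{eq:missing}) to both missing patterns gives $g_s(x)=-g_t(-x)$ for all $x$ and all $s\ne t$. As $\ell\ge3$, all the $g_s$ equal one function $g$.

We finish with Barbera's pivot argument~\cite{Barbera}, in the form used in~\cite{Mossel09}. Suppose $g$ has pivotal voters $i\ne j$. Let $x$ be a witness for $i$ and $x'$ a witness for $j$. Define $w_i=-x'_i$ and $w_h=-x_h$ for $h\ne i$. The entries $x_i$ and $x'_j$ are still free, and we choose them so that $g(x)=g(x')=g(w)$. The vectors $x,x',w,\ldots,w$ come from a profile and produce $y$ or $-y$, a contradiction. Hence $g$ depends on exactly one voter.
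\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We have $N(F)=N(G_F)$, so Lemma~\ref{lem:monotone} gives the inequality. If equality holds, that lemma also gives $N(C)=\alpha(C)=2^{|C|}-2$ for every cycle $C$ of $G_F$. By Lemma~\ref{lem:cycle}, the edges of each cycle share a unique pivotal voter. Any two edges of a $2$-connected graph lie on a common cycle, so the same holds for every block with at least three vertices.

Conversely, suppose these blocks are signed dictatorships. Then $N(B)=\alpha(B)$ for every block $B$, including the bridges. Therefore $N(F)\le\prod_BN(B)=\prod_B\alpha(B)=\alpha(G_F)$.
\end{proof}

To recover the characterization in~\cite{Mossel09}, let $F$ be transitive. Its patterns on $G_F$ are acyclic, so equality holds in Theorem~\ref{thm:char} and every acyclic orientation occurs. If $ab,bc\in G_F$, then both $a>b>c$ and $c>b>a$ occur, whence $ac\in G_F$. So $G_F$ is a disjoint union of cliques. An alternative cannot lie between two members of another clique, since its constant comparisons with them would fix their order. The cliques are therefore tiers in a fixed order. Finally, if the signs of a dictator were not all equal on some triangle, some ranking of hers would produce a cycle there. So each tier of size at least three copies or reverses one voter.

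\section{The Product Bounds}
The upper bound in Theorem~\ref{thm:product} comes from a short encoding of outcomes. The lower bound comes from the entropy of the outcome under a suitable distribution on profiles.

\subsection{Encoding an Outcome by Pivotal Pairs}
Label the alternatives $0,\ldots,k-1$. A {\em parent map} is a map $\pi:A\to A\cup\{*\}$ whose iterates take every alternative to $*$. It defines scores as follows. If $\pi(a)=*$ then $u(a)=a$. Otherwise $u(a)$ is the least integer above $u(\pi(a))$ that is congruent to $a$ modulo $k$. These scores are distinct, so an $n$-tuple $\pi=(\pi_1,\ldots,\pi_n)$ of parent maps defines a profile $\sigma_\pi$, which does not depend on $F$.

Call $\pi$ {\em tight} for $F$ if, whenever $\pi_i(a)=b\in A$, the votes of the other voters on $ab$ in $\sigma_\pi$ form a witness for $i$.

\begin{Lemma}\label{lem:encode}
Every outcome equals $F(\sigma_\pi)$ for some tight $\pi$.
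\end{Lemma}

\begin{proof}
Any profile can be represented by non-negative integer scores with $u_i(a)\equiv a\pmod k$. Among all such scores that produce the given outcome, choose ones with least total sum.

If $u_i(a)<k$, set $\pi_i(a)=*$. Otherwise, lowering $u_i(a)$ by $k$ must change the winner of some pair $ab$, and we set $\pi_i(a)=b$. The other votes on $ab$ then form a witness for $i$, and $u_i(a)-k<u_i(b)<u_i(a)$. These inequalities show that $\pi_i$ is a parent map and that the scores it defines are $u_i$.
\end{proof}

A tight $\pi$ has at most $1+d_i(a)$ possible values of $\pi_i(a)$. This proves the upper bound in Theorem~\ref{thm:product}.

\subsection{Influences Give Entropy}
We insert each new alternative near the middle of every ranking. Its comparisons with much earlier alternatives are then close to uniform votes, which is where influences enter.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:product}]
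Fix distinct numbers $\tau_a\in(0,1)$ for $a\in A$, and say that $b$ is {\em earlier} than $a$ if $\tau_b<\tau_a$. Choose all scores independently, with $u_i(a)$ uniform in $[-1/\tau_a,1/\tau_a]$. Let $Y_a$ be the pattern on the pairs joining $a$ to earlier alternatives, and let $Z_a$ be the list of scores of the earlier alternatives. The earlier $Y_b$ are functions of $Z_a$. Writing $\mathcal H$ for entropy, the chain rule gives
\begin{equation}\label{eq:chain}
\log N(F)\ \ge\ \sum_a\mathcal H(Y_a\mid Z_a).
\end{equation}

Fix $a$ and write its score vector as $w/\tau_a$, with $w$ uniform in $[-1,1]^n$. Let $Y'_a$ be obtained by replacing $w$ with an independent copy $w'$ and keeping $Z_a$. By Jensen's inequality,
\[
\mathcal H(Y_a\mid Z_a)\ge-\log\P[Y_a=Y'_a].
\]

Condition on $w,w'$, and consider $b$ with $\rho_b:=\tau_b/\tau_a\le1/(2n)$. Let $E_{i,b}$ be the event that
\begin{itemize}
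\item $u_i(b)$ lies between $w_i/\tau_a$ and $w'_i/\tau_a$,
\item $|u_j(b)|>1/\tau_a$ for every $j\ne i$, and
\item $(-\sign u_j(b))_{j\ne i}$ is a witness for $i$ in $f^{a>b}$.
\end{itemize}
On this event $Y_a$ and $Y'_a$ differ on $ab$. The signs of the $u_j(b)$ are uniform and independent of their absolute values, so the event has probability
\[
\frac{\rho_b|w_i-w'_i|}{2}\,(1-\rho_b)^{n-1}\Inf_i(ab)\ \ge\ \frac{\rho_b}{4}\,|w_i-w'_i|\Inf_i(ab).
\]
For fixed $b$ the events $E_{i,b}$ are disjoint, and the scores of different alternatives $b$ are independent. Hence
\[
\P[Y_a=Y'_a\mid w,w']\le\exp\Big(-\sum_i\lambda_i(a)|w_i-w'_i|\Big),
\]
where
\[
\lambda_i(a)=\frac14\sum_{b:\,\rho_b\le1/(2n)}\rho_b\Inf_i(ab).
\]
The coordinates of $w-w'$ are independent, and $\E\, e^{-\lambda|w_i-w'_i|}\le1/\max(1,\lambda)$. So~(\ref{eq:chain}) yields
\begin{equation}\label{eq:lambda}
\log N(F)\ \ge\ \sum_{i,a}\log\max(1,\lambda_i(a)).
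\end{equation}

We now average~(\ref{eq:lambda}) over independent uniform $\tau_a\in(0,1)$. Fix $i$ and $a$, and condition on $\tau_a=t$. For $b\ne a$, let $W_b=\Inf_i(ab)$ if $1/(4n)\le\rho_b\le1/(2n)$, and $W_b=0$ otherwise. These variables are independent and lie in $[0,1]$. Their sum $W$ has mean $\mu=tI_i(a)/(4n)$. Since $\lambda_i(a)\ge W/(16n)$, we have
\[
\max(1,\lambda_i(a))\ge\frac{1+W}{32n}.
\]
By independence of $W_b$ and $W-W_b$, and since $1+W-W_b\ge W$,
\[
\mu\,\E\frac1{1+W}\ \le\ \sum_b\E\frac{W_b}{1+W-W_b}\ \le\ 1.
\]
Jensen's inequality now gives
\[
\E\log(1+W)\ \ge\ \log\max(1,\mu)\ \ge\ \log\frac{t\,(1+I_i(a))}{8n}.
\]
Finally $\int_0^1\log t\,dt=-\log e$. The term $(i,a)$ in~(\ref{eq:lambda}) therefore has mean at least $\log\big((1+I_i(a))/(256e\,n^2)\big)$, and $256e<700$.
\end{proof}

For neutral constitutions the dependence on $n$ can be removed. Here {\em neutral} means that $f^{a>b}$ is the same function $f$ for all ordered pairs.

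\begin{Corollary}
There is an absolute constant $c>0$ such that every neutral IIA constitution that is not a signed dictatorship has at least $c^k(k!)^3$ outcomes.
\end{Corollary}

\begin{proof}
The function $f$ is odd. An odd function of at most two votes depends on exactly one, so $f$ depends on $d\ge3$ votes. By a theorem of Salomaa~\cite{Salomaa}, if a Boolean function depends on $d\ge2$ variables, then two of them can be identified so that the result depends on at least $d-2$ variables. Making two voters submit the same ranking creates no new outcomes. Repeating this while $d\ge5$, and discarding voters who are not pivotal, we reach an inclusive constitution with $3$ or $4$ voters. Theorem~\ref{thm:product} applies with $1+I_i(a)\ge k/8$.
\end{proof}

Majority of three voters shows that the exponent $3$ cannot be improved.

\section{Constitutions in Which Every Voter Is Pivotal}
All the upper bounds in Theorem~\ref{thm:inclusive} use one random construction. Direct the pairs arbitrarily, choose independent uniform vectors $z^e\in\{-1,1\}^n$, and set
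\[
f^e(x)=1\quad\mbox{if and only if}\quad x=z^e.
\]
This constitution is always inclusive. An outcome is determined by its {\em support}, the set of pairs $e$ with $x^e=z^e$. For each voter $i$, the signs $z^e_i$ define a uniformly random tournament $Q_i$. Each $Q_i$ is acyclic on every support, because there it agrees with a ranking. Put $K=\binom k2$.

\begin{proof}[Proof of Theorem~\ref{thm:inclusive}]
(i) An inclusive constitution has $1+I_i(a)\ge1+(k-1)2^{1-n}\ge k2^{-n}$, so the lower bound follows from Theorem~\ref{thm:product}.

For the upper bound we count tight tuples $\pi$ in the random construction. Let $H_\pi$ be the graph of all pairs $\{a,\pi_i(a)\}$ with $\pi_i(a)\ne*$, and let $M\le nk$ be its number of edges. Tightness prescribes at least $n-1$ coordinates of $z^e$ for each $e\in H_\pi$, so it has probability at most $2^{(1-n)M}$. By the AM--GM inequality, the number of tuples with a given graph $H_\pi=H$ is at most
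\[
\prod_a(1+\deg_H(a))^n\le(1+2M/k)^{nk}\le(3n)^{nk}.
\]
Let $\theta=\max(1,k2^{-n}/n)$, so that $K2^{1-n}\le\theta nk$. Lemma~\ref{lem:encode} gives
\[
\E N(F)\le(3n)^{nk}\sum_{M\le nk}\binom KM2^{(1-n)M}
\le(3n)^{nk}\sum_{M\le nk}\frac{(\theta nk)^M}{M!}\le(3e\,n\theta)^{nk}.
\]
Since $3e<9$, some choice of the $z^e$ satisfies the claimed bound.

\medskip
(ii) The lower bound is Proposition~\ref{prop:factorial}. If $K<10k$, the upper bound follows from $N(F)\le2^K$. Assume $K\ge10k$. The number of graphs on $A$ with at most $10k$ edges is at most $(eK/(10k))^{10k}\le k^{10k}$.

Let $H$ have exactly $10k$ edges. The upper bound of Theorem~\ref{thm:product}, applied to a single voter who decides the pairs of $H$ while all other pairs are constant, gives $\alpha(H)\le\prod_a(1+\deg_H(a))\le21^k$. So the probability that every $Q_i$ is acyclic on $H$ is at most
\[
(21/1024)^{kn}\le2^{-5.5kn}\le k^{-11k}.
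\]
By the union bound, with positive probability every support has fewer than $10k$ edges. In that case $N(F)\le k^{10k}$.

\medskip
(iii) Let $F$ be inclusive with $n\ge k-1$, and let $S$ be a forest on $A$. Assign distinct voters to the edges of $S$, and choose a witness for each edge and its voter. Let each voter tie the two ends of her own edge, if she has one, and follow the witnesses on the other edges of $S$. Since $S$ is a forest, this can be done with scores that have no further ties. Breaking the ties in all possible ways gives $2^{|S|}$ outcomes that agree outside $S$ and show every pattern on $S$.

Thus the set of outcomes, viewed in $\{-1,1\}^K$, contains a subcube whose free coordinates are $S$. We conclude by the reverse Sauer inequality (see~\cite{BR}), which can be checked as follows. The indicator of this subcube is a real multilinear polynomial whose unique monomial of top degree is $\prod_{e\notin S}y_e$. The indicators for different forests are therefore linearly independent. They are all supported on the set of outcomes, so there are at least as many outcomes as forests.

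Now let $n\ge k^22^k$ and use the random construction. The probability that a given cycle is cyclically oriented by none of the $Q_i$ is at most $(1-2^{1-k})^n\le e^{-2k^2}$. There are at most $k^k$ cycles, so with positive probability each is cyclically oriented by some $Q_i$. Then every support is a forest, and equality follows.

\medskip
The last formula of the theorem follows from (i) when $n\le\log k$, from the upper bound in (i) when $\log k<n<2\log k$, and from (ii) when $n\ge2\log k$.
\end{proof}

\section{Conclusion and Further Questions}
For strict preferences, the concentration of power in Arrow's theorem already follows from the number of outcomes that Transitivity allows. This remains true without Unanimity, and without WNI once $k!$ is replaced by $\alpha(G_F)$. The remaining role of Transitivity is to arrange the non-constant pairs in tiers and to make the signs agree.

Two questions are left open. First, Theorem~\ref{thm:inclusive} determines $\log m(n,k)$ only up to a constant factor when $2\log k\le n<k^22^k$, and we do not know how many voters are needed before the number of forests is attained. Second, the constitutions behind its upper bounds are in general neither monotone nor anonymous. We do not know the least number of outcomes of an inclusive constitution with either property when $n$ is much larger than $\log k$.

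\end{document}
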